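# PERPETUAL POSTPONEMENT IN LARGE POPULATION DYNAMIC GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper asks whether the rest points of the best response dynamic in a large population dynamic game must be equilibria. Agents discount at rate $r$ and revise their long-run plans at rate $\lambda$ while the game is being played. We show that there can be exponentially stable rest points at which time-consistent agents keep postponing an action that is strictly optimal against actual play. In monotone games, this is possible if and only if $\lambda<r$. If $\lambda\ge r$, play approaches equilibrium from every initial condition. Below the threshold, a zero-sum game with four types and a unique stationary equilibrium keeps a share of about $\lambda/r$ of the population waiting at all times.

## 1. INTRODUCTION

In static games, the rest points of the best response dynamic are the Nash equilibria. The dynamic may cycle, but if it settles, nobody is making a mistake. In monotone games, which include zero-sum and congestion games, it always approaches the set of equilibria. The rate of revision plays no role in either statement, because it only sets the unit of time.[^1] We ask whether the two statements survive in dynamic games.

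We use the dynamic introduced by Pęski and Szentes (2013). There is a continuum of agents whose types evolve in response to their actions. Each agent follows a plan for the entire future. At Poisson rate $\lambda$, she observes the plans of the others and replaces her own with a best response. Pęski and Szentes test the local stability of a given stationary equilibrium under rare revisions by means of sine wave perturbations. They do not ask where else the dynamic can come to rest.

The question arises because time passes while plans are revised. Suppose that each revising agent decides to stay idle for $T$ units of time and to act afterwards. The plans then predict that activity will rise until everybody acts. But many agents revise again before their deadlines. They see what they saw last time, and they move the deadline forward. Actual behavior stays constant, and the predicted rise never takes place.

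Our main result is that, in monotone games, the possibility of such postponement is decided by comparing $\lambda$ with the discount rate $r$. If $\lambda\geq r$, then from every initial condition forecasts become correct and play becomes an equilibrium (Theorem 1). For each compact interval of rates in $(0,r)$, there is a single zero-sum game that has an exponentially stable non-equilibrium rest point at each rate in the interval (Theorem 2). In that game, acting is the unique best response to every stationary behavior, and everybody eventually acts along every equilibrium path. Nevertheless, a share of about $\lambda/r$ of the agents is idle at the rest point. Faster revision makes matters worse until $\lambda$ is almost $r$, and it removes the problem at $r$. Without monotonicity, no revision rate is fast enough (Corollary 2).

We consider only the best response dynamic, and we assume that an agent's transitions do not depend on the behavior of the others. The latter is the usual setting for the monotonicity condition of Lasry and Lions (2007).

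The closest convergence results concern learning across repetitions of an entire dynamic game (Cardaliaguet and Hadikhanloo, 2017; Perrin et al., 2020). Perrin et al. show that the average gain from deviating is a Lyapunov function for fictitious play in monotone mean field games. Their argument descends from the static ones of Harris (1998) and Hofbauer and Sandholm (2009), and we borrow the same function. In those models the game's own clock stands still during learning, and there is no threshold. Learning within a single play has been studied for agents who forecast a constant environment. Neumann (2020) and Mouzouni (2020) obtain local convergence, and the former also has a global result for two strategies. Bai et al. (2026) obtain convergence to a neighborhood of equilibrium in ergodic monotone potential games. Theorem 1 is global and exact, and it needs no potential. We know of no counterpart to Theorem 2; in Neumann's process, for example, the rest points are exactly the stationary equilibria. Finally, the behavior at our rest points resembles the procrastination in Akerlof (1991) and O'Donoghue and Rabin (1999). There it comes from present bias. Our agents discount exponentially, and their only error is to overlook the future revisions of others.

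Section 2 presents the model, and Section 3 describes the mechanism in an example. Sections 4 and 5 treat the cases $\lambda\ge r$ and $\lambda<r$. Section 6 concludes. Complete proofs are in the Appendix.

[^1]: See Gilboa and Matsui (1991) for the dynamic, and Hofbauer and Sandholm (2009), who call monotone games stable, for its convergence.

## 2. MODEL

2.1. **Dynamic game.** A unit mass of agents discounts at rate $r>0$. Each agent has a type $\theta$ in a finite set $\Theta$ and chooses an action $a$ in a compact convex subset $A$ of a Euclidean space. Her type jumps independently of the other agents' types. The vector $\gamma(a,\theta)\in\mathbb R^\Theta$ lists the jump rates, with the $\theta$-coordinate chosen so that the coordinates add up to zero. We assume that $\gamma$ is affine in $a$.

The flow payoff against an opponent with action $a'$ and type $\theta'$ is $g(a,\theta,a',\theta')$, and opponents are drawn uniformly from the population. The function $g$ is twice continuously differentiable in $(a,a')$ and strongly concave in $a$. For signed measures on $A\times\Theta$, let $G(\mu,\mu')=\iint g\,d\mu\,d\mu'$. The game is *monotone* if

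$$G(\mu-\mu',\mu-\mu')\le 0\quad\text{for all }\mu,\mu'\in\Delta(A\times\Theta).$$

It is *zero-sum* if $g(a,\theta,a',\theta')=-g(a',\theta',a,\theta)$. Zero-sum games are monotone.

Let $\|\mu\|$ be the supremum of the $\mu$-integrals of functions that are bounded by 1 and 1-Lipschitz in $a$. The smoothness of $g$ implies $|G(\mu,\mu')|\le C\|\mu\|\|\mu'\|$. Throughout, $C$ denotes a finite positive constant whose value may change from line to line.

2.2. **Strategies and flows.** A *flow* is a continuous path $m=(m_s)_{s\ge0}$ in $\Delta(A\times\Theta)$ whose type marginals $v_s(m)$ satisfy $\dot v_s=\int\gamma\,dm_s$. A flow is *stationary* if it is constant. Its continuation after time $t$ is $(S_tm)_s=m_{t+s}$. Continuations and mixtures of flows are flows.

A *strategy*, or plan, is a continuous map $\sigma:\mathbb R_+\to A^\Theta$. A strategy and an initial type distribution generate a flow. For paths of signed measures, write

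$$\|m\|_\infty=\sup_s\|m_s\|,\qquad |m|^2=\int_0^\infty e^{-rs}\|m_s\|^2ds,\qquad \Pi(n,m)=\int_0^\infty e^{-rs}G(n_s,m_s)\,ds .$$

2.3. **Best responses and equilibrium.** Let $V_s(m)\in\mathbb R^\Theta$ be the value at time $s$ of an agent who faces the flow $m$. It is the bounded solution of the Bellman equation $rV_s(\theta)-\dot V_s(\theta)=\max_aH_s(a,\theta;m)$, where

$$H_s(a,\theta;m)=\int g(a,\theta,\cdot)\,dm_s+V_s(m)\cdot\gamma(a,\theta).$$

Since $H_s$ is strongly concave in $a$, it has a unique maximizer $b_s(\theta;m)$. The strategy $b(m)$ is the *best response* to $m$. Let $\beta(m)$ be the flow that it generates from $v_0(m)$. The flow $m$ is an *equilibrium* if $\beta(m)=m$. The *regret*

$$R(m)=\Pi(\beta(m)-m,m)$$

is the average gain from deviating. It is nonnegative, and it vanishes exactly at equilibria (see Appendix A).

A game has the *turnpike property* if it has a unique stationary equilibrium $m^*$ and if, for each $v\in\Delta\Theta$, there is an equilibrium $n(v)$ that starts from $v$, with $\sup_v\|n_s(v)-m^*_s\|\to0$ as $s\to\infty$.

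2.4. **Revision dynamic.** Each agent receives revision opportunities at Poisson rate $\lambda>0$, independently of everything else. Let $m^\tau$ be the *forecast* at date $\tau$. Thus, $m^\tau_s$ is the distribution of actions and types that would prevail at date $\tau+s$ if nobody revised again. An agent who revises at $\tau$ adopts $b^\tau=b(m^\tau)$. We write $\beta^\tau=\beta(m^\tau)$.

At date $\tau$, a mass $e^{-\lambda\tau}$ of agents has never revised. Those who last revised at $\tau-t$ have density $\lambda e^{-\lambda t}$, and they were a representative sample of the population at that date. Hence the best response dynamic of Pęski and Szentes, aggregated over cohorts, is

$$m^\tau=e^{-\lambda\tau}S_\tau m^0+\lambda\int_0^\tau e^{-\lambda t}S_t\beta^{\tau-t}\,dt.\tag{2.1}$$

The actual *play* at date $\tau$ is $p_\tau=m_0^\tau$. Its continuation is $p^\tau=S_\tau p$.

**Lemma 1.** *For each flow $m^0$, equation (2.1) has a unique solution in flows that is continuous in $(\tau,s)$. The play $p$ is a flow.*

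A flow $m$ is a *rest point* if $m^\tau\equiv m$ solves (2.1). Play is stationary at a rest point, but the forecast need not be. A rest point $m$ is *exponentially stable* if there are $C,\rho>0$ such that

$$\|m^\tau-m\|_\infty\le Ce^{-\rho\tau}\|m^0-m\|_\infty\quad\text{for all }\tau$$

whenever $\|m^0-m\|_\infty$ is sufficiently small. We say that *play converges* to a stationary flow $m^*$ if $|p^\tau-m^*|\to0$.

## 3. EXAMPLE

3.1. **Habit games.** Let $A=[0,1]$. An agent *acts* if $a=1$ and is *idle* if $a=0$. Her type is a finite list of traits $\theta_j\in\{0,1\}$. Trait $j$ is redrawn at rate $\delta_j>0$, and its new value is 1 with probability $a$. The payoff is

$$g(a,\theta,a',\theta')=c(a-a')-\frac\varepsilon2(a^2-a'^2)+\sum_jw_j(a\theta_j'-a'\theta_j),\tag{3.1}$$

where $\varepsilon>0$. The game is zero-sum. If $w_j>0$, an agent who acts gains at the expense of an opponent who acted in the past.

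Given a flow, let $u_s$ be the mean action and $x_{j,s}$ the mean of trait $j$. Then $\dot x_{j,s}=\delta_j(u_s-x_{j,s})$. Let

$$z_{j,s}=\delta_j\int_0^\infty e^{-(r+\delta_j)t}u_{s+t}\,dt.$$

Substitution into the Bellman equation shows that $V_s(\theta)=-\sum_jw_j\theta_jz_{j,s}/\delta_j$, up to a term that does not depend on $\theta$. Hence all types have the same best response,

$$b_s=f(q_s),\qquad f(q)=\min\{1,\max\{0,q/\varepsilon\}\},\qquad q_s=c+\sum_jw_j(x_{j,s}-z_{j,s}).\tag{3.2}$$

We call $q$ the *incentive*. Against a stationary flow with mean action $u$, it equals

$$\bar q(u)=c+u\sum_j\frac{w_jr}{r+\delta_j}.$$

**Lemma 2.** *A habit game has a unique equilibrium from each initial type distribution. It has the turnpike property if either (a) there is one trait and $u=f(\bar q(u))$ has a unique solution, or (b) there are two traits and $\bar q>\varepsilon$ on $[0,1]$.*

Our main example has a fast trait and a slow trait:

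$$(\delta_1,w_1)=(\delta,\delta),\qquad(\delta_2,w_2)=(\eta,-r).\tag{3.3}$$

Here $c>0$, $\delta$ is large, and $\eta$ and $\varepsilon$ are small. Because $\bar q\ge c-r^2/\delta$, acting is then strictly optimal against each stationary flow.

3.2. **A moving deadline.** Suppose that each revising agent adopts the plan $B_s=\mathbf 1_{s>T}$. The forecast of the mean action is then

$$U_s=\lambda\int_0^\infty e^{-\lambda t}B_{s+t}\,dt=\min\{1,e^{-\lambda(T-s)}\}.\tag{3.4}$$

The share that actually acts is $U_0=e^{-\lambda T}$, and both current trait means equal $U_0$. We call this configuration the *front* with deadline $T$, and we denote its incentive by $Q$.

3.3. **Incentives at the front.** The following calculation is informal; Appendix D contains the exact version. For large $\delta$, the fast trait contributes approximately

$$ru_s-\dot u_{s-}-\dot u_{s+}$$

to the incentive. Acting is less attractive if activity has just risen, and also if it is about to rise. At the front, activity is flat in the past, grows at rate $\lambda$ on $(0,T)$, and is flat afterwards. The contribution is therefore as follows.

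| Horizon | $s=0$ | $0<s<T$ | $s=T$ | $s>T$ |
|---|---|---|---|---|
| Contribution | $(r-\lambda)U_0$ | $(r-2\lambda)U_s$ | $r-\lambda$ | $r$ |

The slow trait contributes approximately the constant $-rU_0$. In the limit $\varepsilon\to0$, plan $B$ is optimal if $Q$ is negative before $T$ and positive afterwards. The table has the required ordering exactly when $\lambda<r$. Indifference at $T$ requires $c+r-\lambda-rU_0\approx0$, so the idle share is

$$1-U_0\approx\frac{\lambda-c}{r}.$$

The slow trait also supplies a restoring force. If the deadline lengthens, actual activity falls, the term $-rU_0$ gradually rises, and agents choose earlier deadlines. Because this force works with a lag, stability requires a proof.

## 4. CONVERGENCE WHEN REVISIONS ARE FREQUENT

Our first result applies to all monotone games and all initial conditions.

**Theorem 1.** *Suppose that the game is monotone and $\lambda\ge r$. There is a constant $C$ such that the following holds for each initial flow.*

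1. *The regret $R(m^\tau)$ decreases to zero, and $R(m^\tau)\le e^{-(\lambda-r)\tau}R(m^0)$.*
2. *The forecast error $|p^\tau-m^\tau|$ and the regret of actual play $R(p^\tau)$ are at most $CR(m^\tau)^{1/2}$. The same bound holds for $|p^\tau-n|$, where $n$ is any equilibrium that starts from the date $\tau$ type distribution.*
3. *If the game has the turnpike property, play converges to the stationary equilibrium.*

*In particular, each rest point is a stationary equilibrium.*

The turnpike property appears only in part 3. Part 2 says that play behaves like an equilibrium path, whether or not such paths converge.

The Theorem concerns play. Pęski and Szentes define stability in terms of plans at all horizons, and their eigenvalue condition is not necessary for the convergence of play. To see this, take the one-trait habit game with $\delta_1=r$, $w_1=-1$, $c=\frac14+\frac\varepsilon2$, and $\varepsilon<\frac1{20}$. Its unique stationary equilibrium is interior, with $u=\frac12$. By (3.2), the best response multiplies the amplitude of a small wave $e^{2irs}$ by

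$$\frac1\varepsilon\left(\frac1{2-2i}-\frac1{1+2i}\right),$$

apart from a transient. The real part of this number is $1/(20\varepsilon)>1$, so their Theorem 2 classifies the equilibrium as unstable at every revision rate. Yet, by Lemma 2 and Theorem 1, play converges to it from every initial condition if $\lambda\ge r$.

4.1. **Sketch of the proof.** Define the loss from an action and the current average loss by

$$\ell_s(a,\theta;m)=\max_{\tilde a}H_s(\tilde a,\theta;m)-H_s(a,\theta;m),\qquad L(m)=\int\ell_0(\cdot\,;m)\,dm_0\ge0.$$

**Lemma 3.** *In any game, each solution of (2.1) satisfies*

$$\frac d{d\tau}R(m^\tau)=(r-\lambda)R(m^\tau)-L(m^\tau)+\lambda\,\Pi(\beta^\tau-m^\tau,\beta^\tau-m^\tau).\tag{4.1}$$

Revisions remove planned mistakes at rate $\lambda$. The remaining mistakes draw nearer, so their present value grows at rate $r$. The term $L$ accounts for the mistakes that are being carried out. The last term is the effect of the revisions on everybody else, and it is nonpositive in a monotone game.

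This gives part 1 when $\lambda>r$. When $\lambda=r$, the identity shows that $L(m^\tau)$ is integrable. Agents with plans of different ages must then take nearly the same actions when a given date arrives. We show that this forces their plans to agree with actual play, and hence with each other.

## 5. POSTPONEMENT WHEN REVISIONS ARE RARE

The next result shows that the threshold in Theorem 1 cannot be lowered.

**Theorem 2.** *For each $r>0$ and $\kappa\in(0,\frac12)$, there is a zero-sum game with four types and $A=[0,1]$ that has the following properties.*

1. *Always acting is the unique best response to each stationary flow. There is a unique equilibrium from each type distribution, and the game has the turnpike property.*
2. *For each $\lambda\in[\kappa r,(1-\kappa)r]$, the dynamic has an exponentially stable rest point at which the share of idle agents is positive and differs from $\lambda/r$ by at most $\kappa$.*

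The rest point attracts all nearby plans and type distributions, and the game does not have to be tuned to $\lambda$. Since play is stationary, each idle agent takes an action that is strictly suboptimal against what the others actually do. A local analysis of the stationary equilibrium cannot reveal the problem. The best response is constant near that equilibrium, so its derivative is zero at each frequency.

The two Theorems give an exact characterization.

**Corollary 1.** *For $\lambda,r>0$, the following statements are equivalent:*

1. *$\lambda\ge r$;*
2. *in each monotone game, each rest point is a stationary equilibrium;*
3. *in each monotone game with the turnpike property, play converges to the stationary equilibrium from each initial flow.*

Outside of monotone games, postponement is also possible above the threshold.

**Corollary 2.** *For each $\lambda\ge r>0$ and $\kappa\in(0,\frac12)$, there is a game with sixteen types in which always acting is the unique best response to each stationary flow, and in which a share of at least $1-2\kappa$ of the agents is idle at an exponentially stable rest point.*

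5.1. **Sketch of the proof.** We use game (3.3). First, we verify that the incentive at a suitable front changes sign exactly once, at $T$. Near the front, a best response is therefore described by the horizons at which it passes through the levels between 0 and 1.

Second, we show that the displacement $d(\tau)$ of these horizons approximately satisfies a scalar renewal equation $d=N*d$. We prove that its characteristic function has no zeros in the closed right half-plane. The decisive inequality is $r(1-U_0)<\lambda$, which holds because $c>0$.

Finally, the Paley–Wiener theorem turns this property into a bound that absorbs the nonlinear terms. Any two solutions that start near the front approach each other exponentially fast. Comparing a solution with its own continuations yields both the rest point and its stability.

## 6. CONCLUSIONS

When agents revise plans in real time, a stable and unchanging pattern of behavior need not be an equilibrium. Monotonicity excludes such patterns exactly when agents revise at least as fast as they discount. Thus rare revisions, the case on which the local theory concentrates, are also the case in which the static theory of monotone games breaks down.

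At our rest points, agents continue to trust plans that are never fulfilled in the aggregate. We leave open how much weight forecasts must put on past play to eliminate postponement.

## REFERENCES

Akerlof, G. (1991): "Procrastination and Obedience," *American Economic Review*, 81(2), 1–19.

Bai, Y., M. Laurière, Z. Ren, and S. Wang (2026): "Self-fictitious-play for Potential Monotone Ergodic Mean-field Games," arXiv:2608.15258.

Cardaliaguet, P., and S. Hadikhanloo (2017): "Learning in Mean Field Games: The Fictitious Play," *ESAIM: COCV*, 23, 569–591.

Gilboa, I., and A. Matsui (1991): "Social Stability and Equilibrium," *Econometrica*, 59, 859–867.

Gripenberg, G., S.-O. Londen, and O. Staffans (1990): *Volterra Integral and Functional Equations*, Cambridge University Press.

Harris, C. (1998): "On the Rate of Convergence of Continuous-Time Fictitious Play," *Games and Economic Behavior*, 22, 238–259.

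Hofbauer, J., and W. Sandholm (2009): "Stable Games and Their Dynamics," *Journal of Economic Theory*, 144, 1665–1693.

Kinderlehrer, D., and G. Stampacchia (1980): *An Introduction to Variational Inequalities and Their Applications*, Academic Press.

Lasry, J.-M., and P.-L. Lions (2007): "Mean Field Games," *Japanese Journal of Mathematics*, 2, 229–260.

Mouzouni, C. (2020): "On Quasi-stationary Mean Field Games Models," *Applied Mathematics and Optimization*, 81, 655–684.

Neumann, B. A. (2020): "A Myopic Adjustment Process for Mean Field Games with Finite State and Action Space," arXiv:2008.13420.

O'Donoghue, T., and M. Rabin (1999): "Doing It Now or Later," *American Economic Review*, 89, 103–124.

Perrin, S., J. Pérolat, M. Laurière, M. Geist, R. Elie, and O. Pietquin (2020): "Fictitious Play for Mean Field Games: Continuous Time Analysis and Applications," arXiv:2007.03458.

Pęski, M., and B. Szentes (2013): "Local Stability of Stationary Equilibria," working paper.

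## APPENDIX A. PRELIMINARIES

A.1. **Two basic estimates.** Let $m$ and $n$ be flows. Differentiating $e^{-rs}v_s(n)\cdot V_s(m)$ and using the Bellman equation gives

$$v_0(n)\cdot V_0(m)-\Pi(n,m)=\int_0^\infty e^{-rs}\int\ell_s(\cdot\,;m)\,dn_s\,ds\ \ge0.\tag{A.1}$$

The right-hand side vanishes for $n=\beta(m)$. Therefore,

$$R(m)=v_0(m)\cdot V_0(m)-\Pi(m,m)=\int_0^\infty e^{-rs}L(S_sm)\,ds.\tag{A.2}$$

Next, let $\sigma$ be a strategy, let $n^\sigma$ be the flow that it generates from $v_0(n)$, and let $d_s=\int|a-\sigma_s(\theta)|\,dn_s$. The marginals $v_s(n)$ solve the forward equation of $\sigma$ up to an error of size at most $Cd_s$. Transition matrices do not increase the $\ell^1$ norm, so

$$\|n_s-n^\sigma_s\|\le C\Big(d_s+\int_0^sd_t\,dt\Big).\tag{A.3}$$

Integration from $0$ to $s$ is a bounded operator on $L^2(e^{-rs}ds)$. Hence

$$|n-n^\sigma|^2\le C\,I(n,\sigma),\qquad I(n,\sigma):=\int_0^\infty e^{-rs}\int|a-\sigma_s(\theta)|^2\,dn_s\,ds.\tag{A.4}$$

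Strong concavity implies

$$|a-b_s(\theta;m)|^2\le C\,\ell_s(a,\theta;m).\tag{A.5}$$

Combining (A.1), (A.4), and (A.5), we obtain

$$|n-\beta(m)|^2\le C\,\Pi(\beta(m)-n,m)\qquad\text{whenever }v_0(n)=v_0(m).\tag{A.6}$$

In particular, $|m-\beta(m)|^2\le CR(m)$.

A.2. **Proof of Lemma 1.** Let $\|m\|_w=\sup_se^{-rs/3}\|m_s\|$. Under this norm, the set of flows is complete, $\Pi$ is a bounded bilinear form, and $S_t$ has norm at most $e^{rt/3}$. Moreover, $t\mapsto S_tm$ is continuous for each flow $m$.

Transitions do not depend on the flow that an agent faces. Comparing payoffs strategy by strategy gives

$$|V_s(m)-V_s(m')|\le C\int_0^\infty e^{-rt}\|m_{s+t}-m'_{s+t}\|\,dt.\tag{A.7}$$

By strong concavity, $|b_s(m)-b_s(m')|\le Ce^{rs/3}\|m-m'\|_w$. Apply (A.3) to $n=\beta(m')$ and $\sigma=b(m)$. Changing the initial distribution from $v_0(m')$ to $v_0(m)$ moves the flow generated by $\sigma$ by at most $\|m_0-m_0'\|$. Thus $\beta$ is Lipschitz in $\|\cdot\|_w$.

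The right-hand side of (2.1) is a mixture of flows, hence a flow. Picard iteration now gives a unique continuous solution on each bounded interval. By uniqueness, the solution that starts from $m^\tau$ is $(m^{\tau+t})_{t\ge0}$.

Finally, let $v^\tau=v_0(m^\tau)$. By (2.1),

$$v^\tau=e^{-\lambda\tau}v_\tau(m^0)+\lambda\int_0^\tau e^{-\lambda(\tau-t)}v_{\tau-t}(\beta^t)\,dt.\tag{A.8}$$

Differentiation gives $\dot v^\tau=\lambda(v_0(\beta^\tau)-v^\tau)+\int\gamma\,dp_\tau$. The first term is zero, so $p$ is a flow. $\square$

## APPENDIX B. PROOF OF THEOREM 1

B.1. **Proof of Lemma 3.** Fix $\tau$, and write $m=m^\tau$ and $\beta=\beta^\tau$. For $h>0$, let $n=S_hm$ and $\tilde n=m^{\tau+h}$. By (A.2),

$$R(n)-R(m)=h\,(rR(m)-L(m))+o(h).\tag{B.1}$$

Equation (2.1), started from $m$, gives $\tilde n-n=\lambda h(\beta-m)+o(h)$ in $\|\cdot\|_w$. Since $v_0(\beta)=v_0(m)$, we have $v_0(\tilde n)-v_0(n)=o(h)$. Two applications of (A.1) then yield

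$$\Pi(\beta(n),\tilde n-n)+o(h)\le v_0(\tilde n)\cdot V_0(\tilde n)-v_0(n)\cdot V_0(n)\le\Pi(\beta(\tilde n),\tilde n-n)+o(h).$$

By the continuity of $\beta(\cdot)$, both bounds equal $\lambda h\,\Pi(\beta,\beta-m)+o(h)$. Also,

$$\Pi(\tilde n,\tilde n)-\Pi(n,n)=\lambda h\,[R(m)+\Pi(m,\beta-m)]+o(h).$$

Subtracting and using (A.2), we get

$$R(\tilde n)-R(n)=\lambda h\,[\Pi(\beta-m,\beta-m)-R(m)]+o(h).$$

Together with (B.1), this proves (4.1) for the right derivative. Both $R(m^\tau)$ and the right-hand side of (4.1) are continuous in $\tau$, so the two-sided derivative exists. $\square$

B.2. **Part 1.** By monotonicity and Lemma 3,

$$\frac d{d\tau}R(m^\tau)\le(r-\lambda)R(m^\tau)-L(m^\tau).$$

It remains only to show that $R(m^\tau)\to0$ when $\lambda=r$. In this case, $\int_0^\infty L(m^t)\,dt\le R(m^0)$.

Define the strategy $\sigma_t=b^t_0$, and let $\sigma^\tau$ be its continuation after $\tau$. By (A.5),

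$$E:=\int_0^\infty\int|a-\sigma_t(\theta)|^2\,dp_t\,dt<\infty.$$

Equation (2.1) implies that $p_t\ge r\int_0^te^{-rs}\beta_s^{t-s}ds$ as measures. Hence, by Fubini's theorem,

$$\int_0^\infty I(p^\tau,\sigma^\tau)\,d\tau\le\frac Er,\qquad\int_0^\infty I(\beta^\tau,\sigma^\tau)\,d\tau\le\frac Er.$$

Both $p^\tau$ and $\beta^\tau$ start from $v^\tau$. By (A.4), the function $\tau\mapsto|\beta^\tau-p^\tau|$ is square-integrable.

Subtract $p^\tau=S_tp^{\tau-t}$ from (2.1). Because $S_t$ increases $|\cdot|$ by a factor of at most $e^{rt/2}$,

$$|m^\tau-p^\tau|\le e^{-r\tau/2}|m^0-p^0|+r\int_0^\tau e^{-rt/2}|\beta^{\tau-t}-p^{\tau-t}|\,dt.$$

By Young's inequality, $|m^\tau-p^\tau|$ is square-integrable as well. So is $R(m^\tau)$, because $R(m^\tau)\le C|\beta^\tau-m^\tau|$. Since $R(m^\tau)$ is nonincreasing, it converges to zero.

B.3. **Part 2.** Fix a date $t'$. By (2.1), the derivative of $m^\tau_{t'-\tau}$ with respect to $\tau\le t'$ is $\lambda(\beta^\tau-m^\tau)_{t'-\tau}$. Therefore,

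$$(p^\tau-m^\tau)_s=\lambda\int_0^s(\beta^{\tau+t}-m^{\tau+t})_{s-t}\,dt.$$

Minkowski's inequality, (A.6), and part 1 give

$$|p^\tau-m^\tau|\le\lambda\int_0^\infty e^{-rt/2}|\beta^{\tau+t}-m^{\tau+t}|\,dt\le CR(m^\tau)^{1/2}.$$

The flows $p^\tau$ and $m^\tau$ start from the same distribution. By (A.2) and (A.7), $R(p^\tau)\le R(m^\tau)+C|p^\tau-m^\tau|$. Since $R$ is bounded, the bound on $R(p^\tau)$ follows.

Let $n$ be an equilibrium with $v_0(n)=v^\tau$. As in the uniqueness argument of Lasry and Lions, (A.6), monotonicity, and (A.1) give

$$|m^\tau-n|^2\le C\,\Pi(n-m^\tau,n)\le C\,\Pi(n-m^\tau,m^\tau)\le CR(m^\tau).$$

The bound on $|p^\tau-n|$ follows from the triangle inequality.

B.4. **Part 3 and rest points.** For each $t$,

$$|p^{\tau+t}-m^*|\le e^{rt/2}|p^\tau-n(v^\tau)|+\sup_v|S_tn(v)-m^*|.$$

Let $\tau\to\infty$ and then $t\to\infty$. This proves part 3.

If $m$ is a rest point, part 1 gives $R(m)=0$. Part 2 then shows that $m$ coincides with the play, which is stationary. $\square$

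## APPENDIX C. HABIT GAMES

C.1. **Two formulas.** For $t>0$, define

$$k(t)=\sum_jw_j\delta_je^{-\delta_jt},\qquad k(-t)=-e^{-rt}k(t).$$

Write $x_j=x_{j,0}$. The incentive depends only on the *reduced state* $(u,x)$ of the flow:

$$q_s=c+\sum_jw_jx_je^{-\delta_js}+\int_0^\infty k(s-y)u_y\,dy.\tag{C.1}$$

Let $P^\sigma_t$ be the transition matrix over $[0,t]$ under a type-independent strategy $\sigma$. Couple two agents by giving them the same redraw times and the same uniform random variables at each redraw. Each trait is determined by its last redraw, so

$$\|vP_t^\sigma-\tilde vP_t^{\tilde\sigma}\|_1\le\psi(t)\|v-\tilde v\|_1+C\|\sigma-\tilde\sigma\|_\infty,\qquad\psi(t)=1-\prod_j(1-e^{-\delta_jt}).\tag{C.2}$$

C.2. **Proof of Lemma 2.** By (3.2), equilibria with initial trait means $x$ correspond to solutions of $u=f(q)$. In the Hilbert space $L^2(e^{-rs}ds)$, this is the variational inequality

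$$\langle\varepsilon u-q,\tilde u-u\rangle\ge0\quad\text{for all }\tilde u,$$

where $u$ and $\tilde u$ range over the functions with values in $[0,1]$.

The integral operator in (C.1) is bounded because $e^{-rt/2}k(t)$ is integrable on $\mathbb R$. It is skew-adjoint because $e^{-rs}k(s-y)$ is antisymmetric in $(s,y)$. Thus the bilinear form in the inequality is bounded and coercive. By Stampacchia's theorem, such an inequality on a nonempty closed convex set has a unique solution, which is Lipschitz in the inhomogeneous term (Kinderlehrer and Stampacchia, 1980, Theorem II.2.1). The solution $u=f(q)$ is continuous in $s$ because $q$ is.

By (C.1), the initial equilibrium action $\varphi(x):=f(q_0)$ is Lipschitz in $x$. Continuations of equilibria are equilibria, so the trait means solve

$$\dot x_j=\delta_j(\varphi(x)-x_j).\tag{C.3}$$

The zeros of this vector field are the points $(u,\dots,u)$ with $u=f(\bar q(u))$.

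In case (a), the field is positive to the left of its unique zero and negative to the right. The zero is therefore globally asymptotically stable.

In case (b), the unique zero is the corner $(1,1)$. For $x$ near the corner, $u\equiv1$ gives $q>\varepsilon$. Hence $\varphi=1$ there, and the corner is asymptotically stable. Suppose that some orbit does not converge to it. By the Poincaré–Bendixson theorem, the limit set of that orbit is a periodic orbit in $[0,1]^2$. A periodic orbit encloses a zero, which must lie in $(0,1)^2$. This is a contradiction.

In both cases, compactness makes the convergence uniform in the initial condition. Thus equilibrium actions converge uniformly. By (C.2), so do the type distributions. $\square$

## APPENDIX D. PROOF OF THEOREM 2

We use game (3.3) with $c=\kappa r/2$. We choose $\eta$, then $\delta$, and finally $\varepsilon$. Let $\Lambda=[\kappa r,(1-\kappa)r]$ and

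$$\mathcal P=\Big\{(\lambda,T):\ \lambda\in\Lambda,\quad\frac\kappa4\le U_0-\Big(1-\frac\lambda r\Big)\le\frac{3\kappa}4\Big\},\qquad U_0=e^{-\lambda T}.$$

This is a compact subset of $(0,\infty)^2$. Because $\lambda TU_0\le1-U_0$, on $\mathcal P$ we have

$$\lambda-r(1-U_0)\ge\kappa r/4,\qquad rTU_0\le1-\kappa/4.\tag{D.1}$$

D.1. **The front.** Recall that $Q$ is the incentive at the reduced state $u=U$, $x=(U_0,U_0)$. Define

$$\chi(\zeta)=\int_0^Te^{-\lambda t}k(t)(1-e^{-\zeta t})\,dt-U_0\int_T^\infty k(t)e^{-\zeta t}\,dt.$$

**Lemma 4.** *There are $\delta>\eta>0$ and $\alpha>0$ such that $\bar q\ge c/2$ on $[0,1]$ and:*

1. *on $\mathcal P$, $(Q_s-Q_T)\operatorname{sign}(s-T)\ge\alpha\min\{|s-T|,1\}$ for all $s\ge0$;*
2. *for each $\lambda\in\Lambda$, there is $T$ with $(\lambda,T)\in\mathcal P$ and $Q_T=0$;*
3. *on $\mathcal P$, $\chi(\zeta)\ne0$ whenever $\operatorname{Re}\zeta\ge0$.*

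*Proof.* Each step below holds for every sufficiently small $\eta$ and, given $\eta$, for every sufficiently large $\delta$. All limits are uniform on $\mathcal P$. The bound on $\bar q$ follows from $\bar q\ge c-r^2/\delta$.

*Part 1.* For a trait with rate $\delta$, let $X^\delta_s$ and $Z^\delta_s$ be the values of $x_{j,s}$ and $z_{j,s}$ at the front, and let $D^\delta=X^\delta-Z^\delta$. Then $Q=c+\delta D^\delta-rD^\eta$. Solve

$$\dot X=\delta(U-X),\quad X_0=U_0,\qquad\qquad\dot Z=(r+\delta)Z-\delta U,\quad Z_T=\frac\delta{r+\delta}.$$

For $s\le T$, this gives $D^\delta_s=c_1U_s+c_2e^{-\delta s}+c_3e^{-(r+\delta)(T-s)}$, where

$$c_1=\frac{\delta(r-2\lambda)}{(\delta+\lambda)(\delta+r-\lambda)},\qquad c_2=\frac{\lambda U_0}{\delta+\lambda},\qquad c_3=\frac{\delta\lambda}{(\delta+r)(\delta+r-\lambda)}.$$

As $\delta\to\infty$, we get $\delta D_0^\delta\to(r-\lambda)U_0$ and $\delta D^\delta_T\to r-\lambda$.

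The last two terms of $D_s^\delta$ are positive multiples of $U_s^{-\delta/\lambda}$ and $U_s^{(r+\delta)/\lambda}$. Hence $D^\delta_s$ is a convex function of $U_s$, and it lies below its chord:

$$\delta(D^\delta_s-D^\delta_T)\le\frac{1-U_s}{1-U_0}\,\delta(D^\delta_0-D^\delta_T)=-(r-\lambda+o(1))(1-U_s).$$

Moreover, $1-U_s\ge\lambda U_0(T-s)$ and $|\dot D^\eta|\le2\eta$. If $2r\eta<(r-\lambda)\lambda U_0$ on $\mathcal P$, the claim for $s\le T$ follows.

For $s\ge T$, both $Z^\delta_s$ and $Z^\eta_s$ are constant. Also,

$$1-X_T^\delta=\lambda\int_0^Te^{-(\lambda+\delta)t}dt,\tag{D.2}$$

and the same formula holds for $\eta$. Since $\eta<\delta$ and $X_T^\eta\ge U_0$,

$$\begin{aligned}Q_s-Q_T&=\delta(1-X^\delta_T)(1-e^{-\delta(s-T)})-r(1-X^\eta_T)(1-e^{-\eta(s-T)})\\&\ge\big[\lambda+o(1)-r(1-U_0)\big](1-e^{-\delta(s-T)}).\end{aligned}$$

The claim for $s\ge T$ follows from (D.1).

*Part 2.* We have $|D_T^\eta-U_0|\le\eta T+\eta/r$. Therefore $Q_T$ differs from $c+r-\lambda-rU_0$ by less than $\kappa r/4$. For fixed $\lambda$, the latter expression takes the values $\kappa r/4$ and $-\kappa r/4$ at the two ends of the admissible interval of $T$. The intermediate value theorem gives the claim.

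*Part 3.* Assume throughout that $\operatorname{Re}\zeta\ge0$. For $t>0$, we have $k(t)=\delta^2e^{-\delta t}-r\eta e^{-\eta t}$. The first term contributes

$$\frac{\delta^2\zeta}{(\delta+\lambda)(\delta+\lambda+\zeta)}+O(\delta e^{-\delta T})$$

to $\chi$, uniformly in $\zeta$. The contribution of the second term has modulus at most $2r$. The modulus of the displayed fraction is at least

$$\frac{\delta^2|\zeta|}{(\delta+\lambda)(\delta+\lambda+|\zeta|)},$$

which increases in $|\zeta|$ and tends to $|\zeta|$ as $\delta\to\infty$. Thus, for large $\delta$, there are no zeros with $|\zeta|\ge3r$.

On $|\zeta|\le3r$, the function $\chi$ converges uniformly to

$$\chi_\infty(\zeta)=\zeta-r\eta Y(\zeta)+\frac{\nu e^{-\zeta T}}{\eta+\zeta},$$

where

$$\nu=r\eta U_0e^{-\eta T},\qquad Y(\zeta)=\int_0^Te^{-(\lambda+\eta)t}(1-e^{-\zeta t})\,dt.$$

By compactness, it suffices to show that $\chi_\infty$ has no zeros.

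Clearly $\chi_\infty(0)>0$. For $\zeta\ne0$,

$$\frac{\eta+\zeta}\zeta\chi_\infty(\zeta)=\eta+\zeta+\frac\nu\zeta-\nu\frac{1-e^{-\zeta T}}\zeta-r\eta(\eta+\zeta)\frac{Y(\zeta)}\zeta.$$

Since $|1-e^{-\zeta t}|\le|\zeta|t$, the real part of this expression is at least

$$\eta\Big[1-rTU_0-\frac{r(\eta+|\zeta|)T^2}2\Big].$$

Fix $\zeta_0>0$ such that $r\zeta_0T^2<\kappa/4$ on $\mathcal P$. By (D.1), the bound is positive if $\eta\le\zeta_0$ and $|\zeta|\le\zeta_0$. If $|\zeta|\ge\zeta_0$, then for small $\eta$,

$$|\chi_\infty(\zeta)-\zeta|\le2r\eta T+r\eta/\zeta_0<\zeta_0.$$

Hence $\chi_\infty$ has no zeros. $\square$

Fix $\eta$, $\delta$, and $\alpha$ as in Lemma 4. For $\varepsilon<c/2$, part 1 of the Theorem follows from (3.2) and Lemma 2. In the rest of the proof, the constants $C$ and those implicit in $O(\cdot)$ depend only on $r,\kappa,\eta,\delta$, and $\alpha$.

D.2. **The renewal kernel.** The function $Q$ is continuously differentiable, and $\dot Q$ is Lipschitz. By (D.2) and Lemma 4,

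$$\dot Q_T=\lambda\int_0^Te^{-\lambda t}k(t)\,dt\ge\alpha.$$

For $t>0$, define

$$N(t)=\lambda e^{-\lambda\min\{t,T\}}k(t)/\dot Q_T,$$

and write $(N*d)(\tau)=\int_0^\tau N(t)d(\tau-t)\,dt$.

**Lemma 5.** *There are $C$ and $\rho\in(0,\frac12\min\{\eta,\kappa r\}]$ such that, for all $(\lambda,T)\in\mathcal P$, $\rho'\in\{0,\rho\}$, $\tau^*<\infty$, and bounded measurable $d:[0,\tau^*)\to\mathbb R$,*

$$\sup_{\tau<\tau^*}e^{\rho'\tau}|d(\tau)|\le C\sup_{\tau<\tau^*}e^{\rho'\tau}|(d-N*d)(\tau)|.$$

*Proof.* Consider the convolution algebra $L^1(\mathbb R_+)$ with a unit adjoined. The Paley–Wiener theorem states that $1-N$ is invertible in this algebra if the Laplace transform $\hat N$ differs from 1 on the closed right half-plane (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). Here $1-\hat N=\lambda\chi/\dot Q_T$, so the condition holds by Lemma 4.

The kernel $e^{\rho't}N(t)\in L^1$ depends continuously on $(\rho',\lambda,T)\in[0,\eta/2]\times\mathcal P$. The invertible elements form an open set, inversion is continuous, and $\mathcal P$ is compact. Hence the elements $1-e^{\rho'\cdot}N$ have uniformly bounded inverses for all sufficiently small $\rho'$. Apply these inverses to $e^{\rho'\tau}(d-N*d)$. $\square$

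D.3. **Comparison of solutions.** Fix $\lambda\in\Lambda$, and choose $T$ as in part 2 of Lemma 4. Along a solution of (2.1), the reduced state satisfies

$$u_s^\tau=e^{-\lambda\tau}u^0_{s+\tau}+\lambda\int_0^\tau e^{-\lambda t}b^{\tau-t}_{s+t}\,dt,\qquad\frac{dx_j^\tau}{d\tau}=\delta_j(u_0^\tau-x_j^\tau).\tag{D.3}$$

The front satisfies the same linear equations, with $b^\tau\equiv B$.

Consider two solutions of (D.3), the second marked with a tilde. Write $\Delta$ for the first minus the second, and let $\iota$ be the sup-distance between their initial reduced states. Substituting (D.3) into (C.1) gives

$$\Delta q_s^\tau=F^\tau_s+\int_0^\tau\!\!\int_0^\infty M(s,t,y)\,\Delta b_y^{\tau-t}\,dy\,dt,\qquad M(s,t,y)=\lambda e^{-\lambda\min\{t,y\}}k(s+t-y).\tag{D.4}$$

The region $y>t$ comes from actions that are still planned, and the region $y<t$ comes from past play through $x^\tau$. The remaining term is

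$$F_s^\tau=\sum_jw_je^{-\delta_j(s+\tau)}\Delta x_j^0+\int_0^\infty e^{-\lambda\min\{\tau,y\}}k(s+\tau-y)\,\Delta u_y^0\,dy.$$

Since $|k(t)|\le Ce^{-\eta|t|}$, we have $|F^\tau_s|\le Ce^{-\rho\tau}\iota$.

Let $h\in(0,1)$ be smaller than each $T$ that occurs in $\mathcal P$, and let $J=(T-h,T+h)$. Say that a solution of (2.1) is *confined until* $\tau^*$ if its initial reduced state is within $h$ of the front and $b^\tau=B$ outside $J$ for all $\tau<\tau^*$.

By (D.3), the reduced state of a confined solution stays within $(1+2\lambda)h$ of the front. The differential equations for $x_{j,s}$ and $z_{j,s}$ then imply

$$\partial_sq^\tau_s=\dot Q_T+O(h)\quad\text{for }s\in J.\tag{D.5}$$

For small $h$, the incentive is thus strictly increasing on $J$. It is at most $0$ at $T-h$ and at least $\varepsilon$ at $T+h$. Hence, for each $\xi\in(0,1)$, there is a unique $T_\xi^\tau\in J$ at which $q^\tau=\varepsilon\xi$, and

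$$b_y^\tau=\int_0^1\mathbf 1\{y>T_\xi^\tau\}\,d\xi.\tag{D.6}$$

The front has the same representation, with $T_\xi^\tau=T$.

**Lemma 6.** *There is $h>0$, independent of $\lambda$ and $\varepsilon$, with the following property. Let the first solution be confined until $\tau^*$, and let $d_\xi(\tau)=\tilde T^\tau_\xi-T_\xi^\tau$. For all $\xi$ and all $\tau<\tau^*$:*

1. *if the second solution is the front, then $|d_\xi(\tau)|\le C(\iota+\varepsilon)$;*
2. *if the second solution solves (2.1) and is confined until $\tau^*$, then $|d_\xi(\tau)|\le Ce^{-\rho\tau}\iota$.*

*Proof.* We may assume that $\tau^*<\infty$. Let $(\rho',\varepsilon')=(0,\varepsilon)$ in case 1 and $(\rho',\varepsilon')=(\rho,0)$ in case 2. Let

$$\|d\|=\sup_{\xi,\,\tau<\tau^*}e^{\rho'\tau}|d_\xi(\tau)|<\infty,\qquad\bar d=\int_0^1d_\xi\,d\xi.$$

We evaluate (D.4) at $s=T_\xi^\tau$. By (D.5), which also holds for the front, and because $Q_T=0$, the left-hand side is

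$$(\dot Q_T+O(h))\,d_\xi(\tau)+\varepsilon'\xi.$$

By (D.6), the inner integral on the right-hand side is

$$\int_0^1\int_{T^{\tau-t}_{\xi'}}^{\tilde T^{\tau-t}_{\xi'}}M(s,t,y)\,dy\,d\xi'.$$

The kernel $k$ is bounded, and $|k(t)|+|\dot k(t)|\le Ce^{-\eta t}$ for $t>0$. Thus, for $s,y\in J$,

$$|M(s,t,y)-\dot Q_TN(t)|\le C\,\mathbf 1_{t\le2h}+Che^{-\eta t}.$$

The integral of this bound against $e^{\rho t}dt$ is at most $Ch$. It follows that

$$e^{\rho'\tau}|d_\xi(\tau)-(N*\bar d)(\tau)|\le C(h\|d\|+\iota+\varepsilon').\tag{D.7}$$

Average over $\xi$ and apply Lemma 5. This bounds $e^{\rho'\tau}|\bar d(\tau)|$, and hence $e^{\rho'\tau}|(N*\bar d)(\tau)|$, by a constant multiple of the right-hand side of (D.7). A second use of (D.7) gives $\|d\|\le C(h\|d\|+\iota+\varepsilon')$, with $C$ independent of $h$. Choose $h$ small enough that $Ch\le\frac12$. $\square$

D.4. **Solutions remain confined.** Fix $h$ as in Lemma 6. Consider a solution whose initial reduced state is at distance $\iota\le h$ from the front. Suppose that it is confined until some finite $\tau^*\ge0$; this is automatic for $\tau^*=0$.

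For $\tau\ge\tau^*$, split the integral in (D.4) into revisions before and after $\tau^*$. For the former, use Lemma 6 and the bound $|M(s,t,y)|\le Ce^{-\eta t}$, which holds for all $s\ge0$ and $y\in J$. For the latter, use $|\Delta b|\le1$. We obtain

$$\|q^\tau-Q\|_\infty\le C(\iota+\varepsilon)+\lambda\|k\|_{L^1}(\tau-\tau^*).$$

Choose $\iota_0\in(0,h]$ so that $C(\iota+\varepsilon)+\varepsilon\le\alpha h/2$ whenever $\iota,\varepsilon\le\iota_0$. Then $\|q^\tau-Q\|_\infty+\varepsilon\le\alpha h$ on an interval of fixed length after $\tau^*$. On that interval, Lemma 4 gives $q^\tau_s\le0$ for $s\le T-h$ and $q_s^\tau\ge\varepsilon$ for $s\ge T+h$. Thus the solution remains confined on it.

By induction, if $\iota,\varepsilon\le\iota_0$, the solution is confined forever. Lemma 6 then gives

$$b^\tau_s=B_s\quad\text{whenever }|s-T|>C(\iota+\varepsilon).\tag{D.8}$$

By (D.3), the reduced state always stays within $C(\iota+\varepsilon)$ of the front.

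D.5. **Solutions approach each other.** Let $\varepsilon\le\iota_0$, and take two solutions of (2.1) whose initial reduced states are within $\iota_0$ of the front. The distance between these reduced states is at most $\|\Delta m^0\|_\infty$. By part 2 of Lemma 6, (D.4), and (3.2),

$$\|\Delta b^\tau\|_\infty\le\varepsilon^{-1}\|\Delta q^\tau\|_\infty\le C'e^{-\rho\tau}\|\Delta m^0\|_\infty.$$

Here and below, $C'$ may also depend on $\varepsilon$ and $\lambda$. By (A.8) and (C.2),

$$\|\Delta v^\tau\|_1\le C'e^{-\rho\tau}\|\Delta m^0\|_\infty+\lambda\int_0^\tau e^{-\lambda t}\psi(t)\|\Delta v^{\tau-t}\|_1\,dt.$$

Because $\psi(t)<1$ for $t>0$, there is $\rho_1\in(0,\rho]$ such that $\lambda\int_0^\infty e^{-(\lambda-\rho_1)t}\psi(t)\,dt<1$. Multiplying by $e^{\rho_1\tau}$ and taking suprema over bounded intervals gives $\|\Delta v^\tau\|_1\le C'e^{-\rho_1\tau}\|\Delta m^0\|_\infty$.

By (C.2), $\|\Delta\beta^\tau\|_\infty\le\|\Delta v^\tau\|_1+C\|\Delta b^\tau\|_\infty$. Equation (2.1) now yields

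$$\|\Delta m^\tau\|_\infty\le C'e^{-\rho_1\tau}\|\Delta m^0\|_\infty.\tag{D.9}$$

D.6. **The rest point.** Let $m^0$ be the flow generated by the strategy $U$ from a type distribution with trait means $(U_0,U_0)$. Its reduced state is the front. By Section D.4, the reduced state of each $m^t$ is within $C\varepsilon$ of the front. Take $\varepsilon$ small enough that $C\varepsilon\le\iota_0/2$.

Apply (D.9) to the solutions that start from $m^0$ and $m^t$. This gives

$$\|m^{\tau+t}-m^\tau\|_\infty\le2C'e^{-\rho_1\tau}\quad\text{for all }t,\tau\ge0.$$

Thus $m^\tau$ converges uniformly to a flow $\hat m$ whose reduced state is within $C\varepsilon$ of the front.

Next, apply (D.9) to the solutions that start from $\hat m$ and $m^t$, and let $t\to\infty$. This shows that $\hat m$ is a rest point. Inequality (D.9) also applies to $\hat m$ and any flow within $\iota_0/2$ of it. Hence $\hat m$ is exponentially stable.

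Letting $\tau\to\infty$ in (2.1) gives $\hat m_0=\lambda\int_0^\infty e^{-\lambda t}\beta_t(\hat m)\,dt$. By (D.8), the idle share is $1-U_0+O(\varepsilon)$. On $\mathcal P$,

$$\frac\kappa4\le\frac\lambda r-\frac{3\kappa}4\le1-U_0\le\frac\lambda r-\frac\kappa4.$$

For small $\varepsilon$, the idle share is therefore positive and within $\kappa$ of $\lambda/r$. None of the restrictions on $\varepsilon$ depends on $\lambda\in\Lambda$, so a single game serves for the whole interval. $\square$

D.7. **Proof of Corollary 1.** Statement 1 implies statements 2 and 3 by Theorem 1. If $\lambda<r$, Theorem 2 with $\kappa<\min\{\lambda/r,1-\lambda/r\}$ contradicts both of them. $\square$

D.8. **Proof of Corollary 2.** Let $r'=\lambda/(1-\kappa)>r$, and take the game of Theorem 2 for the discount rate $r'$. For $j=1,2$, add a trait $j+2$ that is redrawn at rate $\delta_{j+2}=\delta_j+r'-r$. Replace the sum in (3.1) by

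$$\sum_{j=1}^2w_j\Big(a\theta'_j-\frac{\delta_j}{\delta_{j+2}}a'\theta_{j+2}\Big).$$

Let the agents discount at rate $r$. Since $r+\delta_{j+2}=r'+\delta_j$, the calculation in Section 3.1 shows that their best response is (3.2), with the sum taken over $j=1,2$ and with $r'$ in place of $r$. In particular, always acting is the unique best response to each stationary flow.

Sections D.1–D.6 derive the rest point from this formula, from (D.3), and from (C.2), which holds for any number of traits. They therefore apply to the new game. The idle share is at least $\lambda/r'-\kappa=1-2\kappa$. $\square$
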